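# BRINGING DIRECT EXCHANGE TO REST: TURNOVER OF GOODS WITH AND WITHOUT MONEY

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents adjust their holdings by trading in pairs, the same goods can be sold and resold many times. How much can change hands altogether? This is studied for smooth, strongly convex preferences and trades of one good for another along which both parties' utilities rise. If every trade is against money, gross turnover is at most a constant times the net change in holdings. The constant depends on the economy but not on the order, prices or sizes of the trades. On a general network of trading opportunities, such a bound holds in every economy exactly when each cycle of the network has a good common to all its links. Otherwise there is an open set of economies in which some order of meetings produces infinite turnover. This can happen with Cobb–Douglas preferences over three goods.

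A characterization of money follows. For three or more agents using a connected system of trading posts, holdings converge along every sequence of trades in every economy if and only if one good is exchanged at all the posts.

## 1. Introduction

A reallocation carried out by a clearing house moves each good only as far as necessary. Agents dealing directly with each other are less economical. Someone may buy a good, sell it after other transactions have altered its worth, and later buy it back. Rising utility prevents the holdings from repeating exactly. But does it limit the total amount that changes hands? Does it even force the holdings to settle? And does it matter whether payment is always made in the same good?

Feldman [5] showed in 1973 that a good held and desired by everyone makes pairwise optimal allocations Pareto optimal, and Goldman and Starr [7] took such questions further in 1982. Those results describe where trading can stop. Ostroy and Starr [10] in 1974 explained how money helps in executing a given reallocation at given prices. Dubey, Sahi and Shubik [3] in 2018 singled out the monetary system of trading posts by its low complexity, without reference to preferences. Processes driven by utility were studied by Eckalbar [4] and Flåm [6], among others.

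The closest work is that of Deride, Jofré and Rockafellar [2], whose model we adopt. Their agents buy and sell one good at a time for money, demanding a premium $\delta$ over their price thresholds. When all goods are essential, each trade gains utility of order at least $\delta^2$, which limits the number of trades to $O(\delta^{-2})$. If all opportunities are exhausted before the premiums are lowered, and the premiums tend to zero, the holdings converge to an equilibrium. Such estimates leave the total volume uncontrolled, since a square-summable sequence need not be summable. They also hold just as well for barter, so they do not reveal what is gained by paying in money.

We show that a great deal is gained. With money, turnover is bounded by a multiple of the net reallocation, so holdings converge with no discipline at all on premiums or meetings. When all goods are essential, the count of trades improves to the sharp order $\delta^{-1}$. Under barter, suitable preferences and sequences of trades defeat each of these conclusions. We identify exactly the networks on which the turnover bound survives, and exactly the connected systems of trading posts on which convergence survives. The negative results concern what voluntary trading permits, and make no claim about typical random orders of meetings.

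The estimate behind the positive result has linear predecessors. Güntürk and Thao [8] bounded the length of orbits of relaxed projections onto finitely many suitably regular subspaces, taken in any order. Related displacement estimates are due to Kirchheim, Kopecká and Müller [9], and bounds for averaging processes to Chazelle [1]. Exchange is nonlinear and does not maximize any fixed objective. The role of money will be to make it locally a perturbation of a projection process. The counterexamples use feedback around a cycle of agents, a source of instability familiar from Scarf [11].

Section 2 sets up the model, and Section 3 proves the bound on turnover. Section 4 constructs barter with infinite turnover. Section 5 constructs barter that fails to converge and deduces the characterization of money. Two examples follow in Section 6.

## 2. Price thresholds and channels of exchange

There are agents $i=1,\dots,m$ and goods $j=0,\dots,n$. The admissible holdings of agent $i$ form the set $X_i$ of vectors $x_i\in\mathbb R^{n+1}_+$ that are positive in certain goods, called *essential* for that agent. The following assumptions are those of [2], except that no good is designated in advance as money.

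**Utility assumptions.** *Each $u_i$ is concave and $\mathcal C^2$ on $X_i$, with positive first partial derivatives. Its hessian is negative definite on the subspace orthogonal to its gradient. The sets $\{x_i'\in X_i\mid u_i(x_i')\ge u_i(x_i)\}$ are closed in $\mathbb R^{n+1}$.*

An *economy* consists of such utilities and initial holdings $x^0=(x_1^0,\dots,x_m^0)$. Trading takes place in the compact convex set
$$\Omega=\Big\{x\in\prod\nolimits_iX_i\ \Big|\ \sum\nolimits_i x_i=\sum\nolimits_i x_i^0,\ \ u_i(x_i)\ge u_i(x_i^0)\text{ for all }i\Big\}.$$
Put $U(x)=\sum_iu_i(x_i)$ and $g_{ij}(x)=\log\partial_ju_i(x_i)$. Norms are Euclidean, $\mathbf 1_j$ is the $j$th coordinate vector, and $c,C$ are positive constants that may change from line to line.

**Channels.** A *channel* $e=(i,k;a,b)$ allows two agents $i,k$ to exchange two goods $a,b$ in either direction, with prices quoted in units of $b$ per unit of $a$. The order of the two agents only fixes signs. A *market* is a set of channels. The market of [2] consists of all channels with $b=0$.

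The agents' *price thresholds* in channel $e$ are $p_i=\partial_au_i/\partial_bu_i$ and $p_k=\partial_au_k/\partial_bu_k$. Let $d_e=\mathbf 1_a-\mathbf 1_b$, and let $B_e$ be the array with row $k$ equal to $d_e$, row $i$ equal to $-d_e$, and other rows zero. The *gap* in the channel is
$$\gamma_e(x)=\log(p_k/p_i)=B_e\cdot g(x).\tag{2.1}$$

**Trades.** A *trade* in channel $e$ at price $\pi>0$ changes admissible holdings to admissible holdings by
$$x_k'=x_k+\xi(\mathbf 1_a-\pi\mathbf 1_b),\qquad x_i'=x_i-\xi(\mathbf 1_a-\pi\mathbf 1_b),\qquad\xi\ne0,\tag{2.2}$$
with both utilities nondecreasing along the segment from $x$ to $x'$. Thus neither party goes beyond the quantity it wants at that price.

The *premium* of the trade is the distance from $\pi$ to the nearer threshold at $x$. The trade is *full* if $|\xi|$ is as large as possible, which is the quantity rule of [2]. A *midpoint trade* is a full trade at $\pi=(p_i+p_k)/2$.

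A *history* is a finite or infinite sequence $x^0,x^1,\dots$ produced by trades in the market. Its *turnover* is
$$V=\sum\nolimits_r|x^{r+1}-x^r|.$$
Valuing the transferred goods at fixed positive prices instead would change $V$ by a bounded factor.

Along the segment (2.2), the two utilities have derivatives $\xi(p_k-\pi)\partial_bu_k$ and $\xi(\pi-p_i)\partial_bu_i$. Where one of these vanishes, the hessian assumption makes it strictly decreasing. Hence $\pi$ lies strictly between the current thresholds, except possibly at the end of the segment. By compactness of $\Omega$, before that endpoint we have
$$\xi\gamma_e>0,\qquad c|\gamma_e|\,|\dot x|\le\dot U\le C|\gamma_e|\,|\dot x|.\tag{2.3}$$

If all goods are essential, a full trade ends with one threshold equal to $\pi$. Since thresholds are Lipschitz continuous on $\Omega$,
$$|x'-x|\ge c\delta\quad\text{for a full trade with premium at least }\delta.\tag{2.4}$$
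Let $N(\delta)$ be the greatest number of trades in a history made up of such trades. In each of them the gap stays above $c\delta$ over a length $c\delta$. So (2.3) gives $N(\delta)=O(\delta^{-2})$ in any market, in line with [2, Theorem 2].

**Rings.** A *ring* consists of $\ell\ge2$ distinct agents in cyclic order and $\ell$ distinct channels, one joining each agent to the next. Two channels between the same two agents form a ring.

**Ring condition.** *For every ring in the market, some good is handled by all the channels of that ring.*

This holds if every trade is against money. It also holds, for instance, for two groups that use different moneys and have just one member in common.

## 3. Gross turnover and net reallocation

We first treat a point that moves perpendicularly toward finitely many hyperplanes while being disturbed. Allowing for the disturbance will absorb the nonlinearity of preferences, and it also makes an induction possible.

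**Lemma 1** (length of disturbed paths). *For nonzero vectors $v_1,\dots,v_\ell$ in a Euclidean space, there is a constant $K$ with the following property. Let $z$ be a Lipschitz path on $[0,T]$ satisfying, almost everywhere,*
$$\dot z=-\sum\nolimits_e\sigma_ev_e+\omega,\qquad\sigma_e\langle v_e,z\rangle>0\ \text{ whenever }\sigma_e\ne0,$$
*with $\sigma_e$ and $\omega$ bounded and measurable. Put*
$$L=\int\sum\nolimits_e|\sigma_e|,\qquad G=\int\sum\nolimits_e\sigma_e\langle v_e,z\rangle,\qquad R=\int|\omega|,\qquad\Delta z=z(T)-z(0).$$
*Then $L\le KD$, where $D=\min\{\sqrt G,|\Delta z|\}+R$.*

**Proof.** We use induction on $\ell$, the case $\ell=0$ being trivial. After rescaling and projecting, we may assume that the $v_e$ are unit vectors spanning the space. There is then $\kappa\in(0,1]$ with $\max_e|\langle v_e,y\rangle|\ge\kappa|y|$ for all $y$. A subscript $I$ will restrict a quantity to a time interval $I$. The length of the path over $I$ is at most $\Lambda_I=L_I+R_I$.

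Let $\varphi=\sum_e\sigma_e\langle v_e,z\rangle/|z|$, with $\varphi=0$ where $z=0$, and let $J=\int\varphi$. Since $d|z|/dt\le-\varphi+|\omega|$ almost everywhere,
$$|z(t)|\ge|z(T)|+J_{[t,T]}-R.$$
This gives $J\le|\Delta z|+R$. It also gives
$$G=\int|z|\varphi\ \ge\ \int(J_{[t,T]}-R)_+\,\varphi(t)\,dt=\tfrac12(J-R)_+^2.$$
Therefore
$$J\le2D.\tag{3.1}$$

Call $I=[t,t']$ *short* if $z(t)\ne0$ and $\Lambda_I\le h:=\kappa|z(t)|/2$, and *maximal* if moreover $\Lambda_I=h$. Throughout a short interval $|z|\le3h/\kappa$, and there is one index $e$ with $|\langle v_e,z\rangle|\ge h$. Hence
$$\int_I|\sigma_e|\le G_I/h\le3J_I/\kappa.$$
Count $-\sigma_ev_e$ as part of the disturbance and apply the induction hypothesis to the other vectors. The result is
$$\Lambda_I\le C\big(\min\{\sqrt{G_I},|\Delta_Iz|\}+R_I+J_I\big).\tag{3.2}$$
If $I$ is maximal, then $G_I\le3\Lambda_IJ_I/\kappa$, and the arithmetic–geometric mean inequality turns (3.2) into
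$$\Lambda_I\le C(R_I+J_I).\tag{3.3}$$

All of $L$ accrues where $z\ne0$. Given $\varepsilon>0$, choose a starting time in each component of that set, so early that the omitted initial portions contribute at most $\varepsilon$ to $L$ in total. From each starting time, lay off consecutive maximal intervals for as long as possible.

If this never stops, the numbers $h$ are summable. Then $z$ tends to zero, and the intervals exhaust the rest of the component. If it stops, it leaves a short interval $I^*=[t^*,T]$. That can occur in only one component; if it occurs in none, put $t^*=T$. Summing (3.3) and using (3.1), we get
$$\Lambda_{[0,t^*]}\le CD+\varepsilon.$$
It follows that $|\Delta_{I^*}z|\le|\Delta z|+CD+\varepsilon$, while $G_{I^*}\le G$. Thus (3.2) gives $\Lambda_{I^*}\le C(D+\varepsilon)$. Let $\varepsilon\to0$. ∎

**Theorem 1** (turnover bounded by net reallocation). *Suppose the market satisfies the ring condition. For every economy there is a constant $K$ such that every finite history, ending at $x$, has*
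$$V\le K\min\Big\{|x-x^0|,\ \sqrt{U(x)-U(x^0)}\Big\}.\tag{3.4}$$
*Consequently turnover is uniformly bounded over all histories, and holdings converge along every infinite history. If all goods are essential, then also $N(\delta)=O(\delta^{-1})$.*

**Proof.** Regard histories as polygonal paths traversed at unit speed. Fix $\bar x\in\Omega$. We first prove
$$V\le C\min\{|\Delta x|,\sqrt{\Delta U}\}\tag{3.5}$$
for every portion of such a path that lies in a small enough neighborhood $O$ of $\bar x$.

Let $q_i=\nabla u_i(\bar x_i)$, and let $S$ be the set of channels with zero gap at $\bar x$. Each $(i,k;a,b)\in S$ carries a ratio $q_{ka}/q_{ia}=q_{kb}/q_{ib}$. Around a ring in $S$, all these ratios can be computed from the common good, so their product is 1. By propagating along a spanning forest of $S$, we can therefore choose weights $\lambda_i>0$ with
$$\lambda_iq_{ij}=\lambda_kq_{kj}\qquad\text{for all }(i,k;a,b)\in S,\ j\in\{a,b\}.\tag{3.6}$$

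Define block diagonal matrices $W$ and $Q$ by
$$W_i=\operatorname{diag}(\lambda_iq_i),\qquad Q_i=-\lambda_iW_i^{-1}\nabla^2u_i(\bar x_i)W_i^{-1}.$$
The derivative of $g$ at $\bar x$ is $-QW$. Let $\mathcal L$ be the space of arrays whose rows each sum to zero; it contains every $B_e$. For $y\in\mathcal L$, the vector $W_i^{-1}y_i$ is orthogonal to $q_i$. Hence $\langle y,y'\rangle=y\cdot Qy'$ is an inner product on $\mathcal L$. Define $z(x)\in\mathcal L$ by
$$\langle y,z(x)\rangle=y\cdot g(x)\qquad\text{for all }y\in\mathcal L.$$
Then $z$ is a $\mathcal C^1$ function of $x$, and $\langle B_e,z\rangle=\gamma_e$ exactly.

During a trade in $e=(i,k;a,b)\in S$, put $\sigma_e=\lambda_kq_{ka}\dot x_{ka}$. At other times put $\sigma_e=0$. The price lies between the current thresholds, so it approaches $q_{ka}/q_{kb}$ as $O$ shrinks. By (3.6),
$$\dot x=\sigma_e\big(W^{-1}B_e+o(1)\big),\qquad\text{and hence}\qquad\dot z=-\sigma_e\big(B_e+o(1)\big),$$
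uniformly as $O$ shrinks. The sign condition of Lemma 1 holds by (2.3). The channels outside $S$ have gaps bounded away from zero on $O$, so by (2.3) their turnover is at most $C\Delta U$.

Apply Lemma 1 to the vectors $B_e$, $e\in S$. The disturbance consists of the $o(1)$ terms and all motion in channels outside $S$. We have
$$R\le o(1)L+C\Delta U,\qquad G\le C\Delta U,\qquad|\Delta z|\le C|\Delta x|,\qquad V\le C(L+\Delta U).$$
The constant in the lemma does not depend on $O$, so the term $o(1)L$ can be absorbed on the left. Since $U$ is bounded and Lipschitz continuous on $\Omega$,
$$\Delta U\le C\min\{|\Delta x|,\sqrt{\Delta U}\}.\tag{3.7}$$
This proves (3.5).

By compactness there is $\rho>0$ such that (3.5) holds, with a single constant, for every portion of length at most $\rho$. In particular, each portion of length exactly $\rho$ raises $U$ by a fixed positive amount. A path of length $V>\rho$ contains at least $V/(2\rho)$ nonoverlapping such portions. It therefore has $V\le C\Delta U$, and (3.7) completes the proof of (3.4).

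The right side of (3.4) is bounded on $\Omega$, and paths of finite length converge. The bound on $N(\delta)$ follows from (2.4). ∎

**Remarks about premiums and equilibrium.** Let all goods be essential. The order $\delta^{-1}$ is sharp whenever some channel initially has a nonzero gap. A full trade priced $\delta$ above the seller's threshold has size $O(\delta)$, so at least $c/\delta$ such trades can be made before that gap closes.

In the market of [2], suppose every channel is inspected infinitely often and a midpoint trade is made whenever the inspected gap is nonzero. By (2.4), all gaps vanish at the limit, which is then an equilibrium by [2, Theorem 1].

Finally, the ring condition served only to produce (3.6). At an interior equilibrium all gradients are proportional, so (3.6) is available in any market. A history converging to such an equilibrium thus has finite turnover even under barter.

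## 4. Barter without end

Without the ring condition, the weights in (3.6) may not exist. Each channel of a ring can then matter much more to one of its agents than to the other, always in the same direction around the ring. A gap can be passed along and come back amplified.

**Prescribing the preferences.** Take a list of channels $e=(i_e,k_e;a_e,b_e)$, $e=1,\dots,\ell$, such that the listed channels handling any one good contain no ring. Those channels then form a forest for each good. So for any $\eta\in(0,1)$ there are positive vectors $q_i$ with
$$q_{i_ej}=\eta\,q_{k_ej}\qquad\text{for all }e\text{ and }j\in\{a_e,b_e\}.\tag{4.1}$$
Fix symmetric positive semidefinite matrices $M_i$ and put $\hat M_i=M_i+\eta I$. We consider $\mathcal C^3$ utilities, with all goods essential, such that at some positive allocation $\bar x$,
$$\nabla u_i(\bar x_i)=q_i,\qquad-\nabla^2u_i(\bar x_i)=H_i:=\operatorname{diag}(q_i)\,\hat M_i\operatorname{diag}(q_i).\tag{4.2}$$
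These exist for any positive definite $\hat M_i$. Take $\bar x_i=\iota:=(1,\dots,1)$ and
$$u_i(x_i)=q_i\cdot x_i+\epsilon\sum\nolimits_j(\log x_{ij}-x_{ij})-\epsilon\sqrt{\epsilon^2+(x_i-\iota)\cdot(H_i-\epsilon I)(x_i-\iota)}.\tag{4.3}$$
For small $\epsilon>0$ the last term, with its sign, is concave and has uniformly small gradient. The utility assumptions and (4.2) follow. By (4.1), the vector $\gamma=(\gamma_1,\dots,\gamma_\ell)$ of listed gaps vanishes at $\bar x$.

**The effect of a midpoint trade.** For a listed channel $e=(i,k;a,b)$, let $f_e(x)$ be the array with row $k$ equal to $\mathbf 1_a/\partial_au_k-\mathbf 1_b/\partial_bu_k$, row $i$ its negative, and other rows zero. This is the direction of exchange at the threshold of agent $k$. Let $F(x)$ have the columns $f_e(x)$, and put $A(x)=-D\gamma(x)F(x)$.

At $\bar x$, motion along $f_e$ changes $g_k$ at the rate $-\hat M_kd_e$ and $g_i$ at the rate $\eta\hat M_id_e$. Hence
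$$A_{e'e}(\bar x)=(B_{e'})_{k_e}\cdot\hat M_{k_e}d_e-\eta\,(B_{e'})_{i_e}\cdot\hat M_{i_e}d_e=A^\circ_{e'e}+O(\eta),\tag{4.4}$$
where $A^\circ_{e'e}=(B_{e'})_{k_e}\cdot M_{k_e}d_e$. We will always arrange that
$$A^\circ\text{ has unit diagonal and vanishes above the diagonal, except in position }(1,\ell).\tag{4.5}$$

Along $f_e(x)$, the logarithm of $p_k$ falls at a rate $\theta_e(x)$, with $\theta_e(\bar x)=1+O(\eta)$. The logarithm of $p_i$ rises at a rate that is $O(\eta)$ at $\bar x$. The logarithm of the midpoint price is at distance $|\gamma_e|/2+O(\gamma_e^2)$ from both. So, for small $\eta$ and for $x$ in a small ball $O$ around $\bar x$, agent $k$ reaches the price first. A midpoint trade therefore gives
$$x'=x+\sigma f_e(x)+O(\gamma_e^2),\qquad\gamma(x')=\gamma(x)-\sigma A(x)\mathbf 1_e+O(\gamma_e^2),\qquad\sigma=\frac{\gamma_e(x)}{2\theta_e(x)}.\tag{4.6}$$
The error constants are uniform on $O$ once the utilities are fixed. For any $\varepsilon>0$, by taking first $\eta$ and then $O$ small, we obtain
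$$|\gamma(x')-T_e\gamma(x)|\le\varepsilon|\gamma_e(x)|,\qquad\text{where }T_e\gamma=\gamma-\tfrac12\gamma_eA^\circ\mathbf 1_e.\tag{4.7}$$

**Rounds.** Fix a large integer $\nu$. A *long round* makes $\nu$ midpoint trades in channel 1, then $\nu$ in channel 2, and so on through channel $\ell$. A *short round* is the same except that only one trade is made in channel 1. A trade is skipped if its gap is zero.

As $\nu\to\infty$, the power $T_e^\nu$ tends to the map $P_e\gamma=\gamma-\gamma_eA^\circ\mathbf 1_e$. Taking $\nu$ large and then $\varepsilon$ small, we can make the two rounds act on $\gamma$ as the *ideal rounds*
$$P_\ell\cdots P_2P_1\qquad\text{and}\qquad P_\ell\cdots P_2T_1,$$
up to an arbitrarily small multiple of $|\gamma|$. The same is true of their intermediate stages. By (4.5), both ideal rounds map into the axis spanned by $\mathbf 1_1$.

**Lemma 2** (sustained oscillation). *Suppose (4.5) holds and $A^\circ y=3\cdot\mathbf 1_1$ for a vector $y$ with $y_1=1$ and no zero component. For all small $\eta$ and any utilities as in (4.2), there are initial holdings for which:*

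*(a) some history of midpoint trades in the listed channels has infinite turnover;*

*(b) for every small $\delta>0$, some history consists of at least $c\delta^{-2}$ such trades, each with premium at least $\delta$.*

*Both properties persist under small changes in the initial holdings and changes in the utilities that are $\mathcal C^3$-small near $\bar x$.*

**Proof.** An ideal round takes $\mathbf 1_1$ to $\mathbf 1_1-A^\circ y'$. Here $y'_1=1$ for the long round and $y_1'=\frac12$ for the short one, and for $e\ge2$, $y'_e$ is the gap found in channel $e$ when its turn comes. Components $2,\dots,\ell$ of the result vanish, so (4.5) forces $y'=y_1'y$. Thus the ideal rounds multiply $\mathbf 1_1$ by $-2$ and $-\frac12$, and they meet a nonzero gap in every channel. Likewise $A^\circ y'=0$ forces $y'=y_1'y$ and $3y'_1=0$, so $A^\circ$ is invertible.

Choose a narrow open cone $\mathcal K=\{\gamma\mid\sum_{e\ge2}|\gamma_e|<\rho|\gamma_1|\}$, and then $\nu$, $\eta$ and $O$, in that order. By continuity we can make $A(x)$ uniformly invertible on $O$ and secure the following for any round within $O$ that starts with $\gamma\in\mathcal K$ and $|\gamma_1|=\Gamma$:

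- It ends with $\gamma\in\mathcal K$.
- It multiplies $\Gamma$ by a factor in $[1,3]$ if long, and in $[\frac14,\frac34]$ if short.
- Each of its trades starts at a gap of size at least $c\Gamma$, and $|\gamma|\le C\Gamma$ throughout.

Start from $x^0=\bar x-\tau F(\bar x)A(\bar x)^{-1}\mathbf 1_1$ with $\tau>0$ small. Then $\gamma(x^0)=\tau\mathbf 1_1+O(\tau^2)\in\mathcal K$. Take any finite or infinite sequence of targets with
$$\alpha_0=|\gamma_1(x^0)|,\qquad\tfrac34\alpha_r\le\alpha_{r+1}\le\alpha_r,\qquad\sum\nolimits_r\alpha_r^2\le5\alpha_0^2.\tag{4.8}$$
Let $\Gamma_r$ be the value of $|\gamma_1|$ at the start of round $r$. Make that round long if $\Gamma_r<\alpha_r$, and short otherwise. By induction,
$$\alpha_r/4\le\Gamma_r\le4\alpha_r$$
for as long as the holdings remain in $O$.

To see that they do remain there, consider the $\mathcal C^1$ mapping
$$\Phi(x)=x+F(x)A(x)^{-1}\gamma(x).$$
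By (4.6), the first-order effects of a trade on its two terms cancel, so a trade changes $\Phi$ by $O(|\gamma|^2)$. The total change in $\Phi$ is at most $C\sum_r\alpha_r^2$, and hence $|x-x^0|\le C(\alpha_0+\alpha_0^2)$ at every stage. Each step also has size $O(\alpha_0)$. For small $\tau$, the holdings never leave $O$.

For (a), take $\alpha_r=3\alpha_0/(r+3)$. Round $r$ has turnover at least $c\alpha_r$, and the sum diverges. For (b), take $\alpha_r=\max\{3\alpha_0/(r+3),\,C_1\delta\}$ for $\lfloor(\alpha_0/(C_1\delta))^2\rfloor$ rounds. This satisfies (4.8) for small $\delta$, and a large enough fixed $C_1$ makes every premium at least $\delta$.

All the choices rest on finitely many strict inequalities and on bounds for derivatives up to order three near $\bar x$. This gives the persistence. ∎

**Theorem 2** (necessity of the ring condition). *If the market violates the ring condition, there is an economy with $\mathcal C^\infty$ utilities and all goods essential in which (a) and (b) of Lemma 2 hold, and persist as described there. In particular, $N(\delta)$ has exact order $\delta^{-2}$.*

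**Proof.** Take a ring with no common good. Number it so that channel $e$ has $i_e=e$ and $k_e=e+1$, modulo $\ell$, and so that channels $\ell$ and 1 handle different pairs of goods. Every good is missing from some channel, so (4.1) can be arranged.

Put $M_{e+1}=h_eh_e^{\mathsf T}$ with $h_e\cdot d_e=1$, and write $\kappa_e=h_e\cdot d_{e+1}$. For agents off the ring put $M_i=0$. Then
$$A^\circ\mathbf 1_e=\mathbf 1_e-\kappa_e\mathbf 1_{e+1}.\tag{4.9}$$
If channels $e$ and $e+1$ handle the same goods, then $\kappa_e=\pm1$. Otherwise $d_e$ and $d_{e+1}$ are independent, and $\kappa_e$ can be given any value. We can thus make $\kappa_1\cdots\kappa_\ell=-2$. Lemma 2 applies with $y_e=\kappa_1\cdots\kappa_{e-1}$ and the utilities (4.3). ∎

## 5. Convergence as a characterization of money

A *trading post* is a pair of goods that any two agents may exchange. A system of posts is *connected* if it forms a connected graph on the goods. It *has a money* if one good belongs to every post.

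Infinite turnover does not by itself rule out convergence. With a system of posts, however, there are further channels by which a ring can be steered.

**Theorem 3** (holdings that never settle). *Suppose that $m\ge2$ and the posts include a path through four distinct goods, or that $m\ge3$ and they include a triangle. Then there is an economy with $\mathcal C^\infty$ utilities and all goods essential in which the holdings fail to converge along some history of full trades.*

**Proof.** We build an arc of allocations on which the utilities are constant and the gaps in a ring vanish. We then drive the holdings back and forth beside it.

*The ring.* In the first case take $\ell=2$ agents, joined by the two end posts of the path. In the second take $\ell=3$ agents, joined by the three different posts of the triangle. Use the construction and numbering of Theorem 2. Let $Z$ be the affine space of allocations reached from $\bar x$ by transferring these goods among these agents. In both cases $\dim Z=2\ell$.

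Each agent $t$ on the ring has an *auxiliary channel* to agent $t+1$ whose gap at $\bar x$ is nonzero. Indeed, $q_{tj}/q_{t+1,j}$ equals $\eta$ on the goods of channel $t$. On the remaining goods of the path it equals $\eta^{-1}$, and on the remaining good of the triangle it equals $\eta^{-2}$. In each case a post joins the two kinds of goods.

Define the utility deficits $w_t(x)=u_t(\bar x_t)-u_t(x_t)$ for $t=1,\dots,\ell$. Exchange in the auxiliary channel at the partner's threshold changes only $w_t$ to first order. Thus $Dw(\bar x)$ has rank $\ell$ on $Z$. Its kernel contains the $\ell$ vectors $f_t(\bar x)$ and is spanned by them. They are independent because agent $t$ has a good that is moved by channel $t$ but not by channel $t-1$.

Let $j$ be such a good for agent 1, and put
$$s(x)=(x_{1j}-\bar x_{1j})/(f_1(\bar x))_{1j}.$$

*Choosing the hessians.* All the $\kappa_e$ in (4.9) are now free. Let $A^\circ$ be the matrix with all $\kappa_e=1$. Its ideal long round is $\gamma\mapsto(\sum_e\gamma_e)\mathbf 1_1$.

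If only $\kappa_\ell$ is varied, the determinant of (4.9) is $1-\kappa_\ell$. By (4.4) and the intermediate value theorem, some $\kappa_\ell=1+O(\eta)$ therefore makes $A(\bar x)$ exactly singular. We still have $A(\bar x)=A^\circ+O(\eta)$. For small $\eta$, it follows that $A(\bar x)$ has a left null vector $\mu$ close to $(1,\dots,1)$, and that its submatrix on the indices $2,\dots,\ell$ is invertible. The latter fact makes
$$(s,\ w,\ \gamma_2,\dots,\gamma_\ell)\tag{5.1}$$
a system of local coordinates on $Z$.

The linear form $\mu\cdot D\gamma(\bar x)$ vanishes on the kernel of $Dw(\bar x)$, so on $Z$ it equals $\sum_t\beta_tDw_t(\bar x)$ for some coefficients $\beta_t$. These can be prescribed at will. To do so, add $\zeta\iota^{\mathsf T}+\iota\zeta^{\mathsf T}+\Lambda\iota\iota^{\mathsf T}$ to $\hat M_t$, with $\Lambda$ large enough to keep it positive definite. Since $\iota\cdot d_e=0$, neither $A(\bar x)$ nor the rates of change of thresholds along the $f_e(\bar x)$ are affected. The only coefficient that changes is $\beta_t$, and it changes by
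$$\zeta\cdot(\mu_{t-1}d_{t-1}-\mu_td_t).$$
This is arbitrary because $d_{t-1}$ and $d_t$ are independent. We may thus assume that
$$\mu\cdot\gamma-(w_1-w_2)\ \text{ has zero differential on }Z\text{ at }\bar x.\tag{5.2}$$
Realize these hessians by (4.3).

*Creating the arc.* Let $y(x)$ be determined by $y_1=1$ and $(A(x)y)_e=0$ for $e\ge2$. Follow the solution of $\dot x=F(x)y(x)$ through $\bar x$. Along it $\gamma_2=\dots=\gamma_\ell=0$, and $x_{1j}$ can serve as the parameter. Singularity of $A(\bar x)$ gives $A(\bar x)y(\bar x)=0$, so $\gamma_1=O((x_{1j}-\bar x_{1j})^2)$ on this curve.

Add to $u_1$ a smooth function $\psi(x_{1j})$, with $\psi(\bar x_{1j})=0$, whose derivative corrects $\partial_ju_1$ so that $\gamma_1=0$ on the curve. This function is $O(|x_{1j}-\bar x_{1j}|^3)$. Cutting it off outside a small interval makes it as $\mathcal C^2$-small as we wish, while keeping the correction on a smaller interval. The utility assumptions survive, because (4.3) has partial derivatives bounded away from zero and hessian at most $-\epsilon\operatorname{diag}(x_i)^{-2}$.

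The correction does not alter the other ring gaps, the directions $f_e$, or the derivatives at $\bar x$ up to order two. All ring gaps now vanish along an arc of the curve, so all utilities are constant on it. This arc is the $s$-axis of the coordinates (5.1), and the function in (5.2) vanishes there. Consequently
$$\mu\cdot\gamma=w_1-w_2+o(|\gamma|+|w|)\qquad\text{as }x\to\bar x\text{ in }Z.$$
With $\nu$ large, $\eta$ small and finally $O$ small, a long round from $x$ to $x'$ within $O\cap Z$ therefore satisfies
$$\big|\gamma(x')-(w_1(x)-w_2(x))\mathbf 1_1\big|\le\tfrac1{100}\big(|\gamma(x)|+|w(x)|\big).\tag{5.3}$$
By (4.6), the round changes $s$ by an amount between $\frac12\gamma_1(x)$ and $2\gamma_1(x)$. By (2.3), it changes $w$ by $O(|\gamma(x)|^2)$.

*Sweeping along the arc.* Put $w^+=(2,1,1)$ and $w^-=(1,2,1)$, dropping the last entry if $\ell=2$. Fix a small $s_0>0$. Suppose that, at a scale $\alpha$ much smaller than $s_0$,
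$$w=\alpha w^\pm+O(\alpha^2),\qquad\gamma=O(\alpha),\qquad|s|\le2s_0.\tag{5.4}$$
Perform long rounds. As long as each component of $w$ stays within $\alpha/8$ of that of $\alpha w^\pm$, (5.3) shows that the error $E=|\gamma\mp\alpha\mathbf 1_1|$ obeys
$$E'\le0.29\,\alpha+E/100.$$
After a bounded number of rounds we have $E\le\alpha/2$, and this persists. From then on, each round moves $s$ in the direction $\pm$ by between $\alpha/4$ and $3\alpha$. Continue until $\pm s\ge s_0$.

This takes $O(1+s_0/\alpha)$ rounds and changes $w$ by $O(\alpha^2+s_0\alpha)$. For small $s_0$ and $\alpha$, the proviso on $w$ is thus maintained. The coordinates (5.1) stay small, so the holdings stay in $O$.

*Reversing direction.* At the end of the sweep, $|\gamma|\le2\alpha$ and every $w_t\ge7\alpha/8$. Each deficit thus exceeds the corresponding component of $(\alpha/4)w^\mp$.

Consider a full trade in the auxiliary channel of agent $t$, priced at a small distance $\delta$ from the partner's threshold. Its size depends continuously on $\delta$ and is of exact order $\delta$. It gives agent $t$ a gain of exact order $\delta$ and the partner a gain of $O(\delta^2)$. One such trade for each agent, with suitable $\delta=O(\alpha)$, therefore produces
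$$w=(\alpha/4)w^\mp+O(\alpha^2)$$
while moving the holdings by $O(\alpha)$. This restores (5.4) with the opposite sign at scale $\alpha/4$, with constants that do not depend on the stage.

Start at the point of $Z$ with coordinates $s=0$, $w=\alpha_0w^+$ and $\gamma_2=\dots=\gamma_\ell=0$, for small $\alpha_0$, and repeat. Both $s\ge s_0$ and $s\le-s_0$ occur infinitely often. ∎

Unlike Theorem 2, this construction is finely tuned, and no robustness is claimed for it. Its history also leaves the gaps in the auxiliary channels permanently open, so it does not follow the rule in [2] of exhausting all opportunities before lowering premiums. With money, Theorem 1 shows that holdings converge without any such rule.

**Theorem 4** (characterization of money). *For a connected system of trading posts and $m\ge3$ agents, the following are equivalent.*

*(a) The system has a money.*

*(b) In every economy, the turnover of finite histories is at most a constant times their net reallocation.*

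*(c) In every economy, every history has finite turnover.*

*(d) In every economy, holdings converge along every infinite history.*

*(e) In every economy with all goods essential, $N(\delta)=O(\delta^{-1})$.*

**Proof.** Theorem 1 shows that (a) implies (b) and (e). Since $\Omega$ is compact, (b) implies (c), which implies (d). If (a) fails, the graph of posts is connected and is not a star. It then contains a triangle or a path through four distinct goods, so (d) fails by Theorem 3. The ring used in that proof has no common good, so (e) fails by Theorem 2. ∎

With two agents there is exactly one further connected system satisfying (b)–(e), namely the triangle on three goods. It meets the ring condition because any two of its posts share a good.

## 6. Examples

Infinite turnover does not require unusual utility functions. It can occur in the family used for most of the computations in [2].

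**Example 1.** *There is a Cobb–Douglas economy with five agents and goods $0,1,2$ in which some history of midpoint trades has infinite turnover once good 1 can be exchanged directly for good 2. If all trades must be against good 0, turnover is uniformly bounded.*

List the six channels
$$(5,1;1,0),\quad(1,2;1,2),\quad(2,3;2,0),\quad(1,3;1,0),\quad(3,4;1,2),\quad(4,5;2,0).$$
Take the following diagonal matrices $M_i$ and vectors $q_i$, which satisfy (4.1).

| Agent | Diagonal of $M_i$ | $q_i$ |
|---|---|---|
| 1 | $(0,1,0)$ | $(\eta,\eta^2,\eta^4)$ |
| 2 | $(0,0,1)$ | $(\eta,\eta,\eta^3)$ |
| 3 | $(0,1,1)$ | $(1,\eta,\eta^2)$ |
| 4 | $(0,0,1)$ | $(\eta^3,1,\eta)$ |
| 5 | $(1,0,0)$ | $(\eta^2,\eta^3,1)$ |

Condition (4.2) is met by
$$u_i(x_i)=\sum\nolimits_j\beta_{ij}\log x_{ij},\qquad\beta_{ij}=\frac1{(M_i)_{jj}+\eta},\qquad\bar x_{ij}=\frac{\beta_{ij}}{q_{ij}}.$$
Direct calculation from (4.4) gives
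$$A^\circ=\begin{pmatrix}1&0&0&0&0&-1\\-1&1&0&0&0&0\\0&1&1&0&0&0\\-1&0&0&1&0&0\\0&0&1&-1&1&0\\0&0&0&0&1&1\end{pmatrix}.$$
This satisfies (4.5), and $A^\circ y=3\cdot\mathbf 1_1$ for $y=(1,1,-1,1,2,-2)$. For small $\eta$, Lemma 2 supplies the initial holdings and the history. The assertion about trading against good 0 is Theorem 1.

The other feature of the scheme in [2], that only one good is bought at a time, cannot be dropped from Theorem 1 either. The familiar spiral of projections onto lines shows why.

**Example 2.** *If bundles of two goods can be bought for money, holdings can fail to converge with only two agents.*

Give both agents the utility $\phi(x_{i0})+\psi(x_{i1})+\psi(x_{i2})$. Here $\phi$ and $\psi$ are smooth and concave with positive derivatives, both tend to $-\infty$ at 0, and $\psi''<0$. Choose them so that $\phi(t)=t$ for $t\ge1$ and $\psi(t)=4t-t^2/2$ on $[1,3]$.

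Write the nonmonetary holdings as $(2,2)\pm z$. Initially let $|z|=1$, and give each agent 10 units of money. Price all bundles at 2 per unit of either good. While $|z|\le1$, both money holdings exceed 1, and each utility equals a constant minus $|z|^2/2$.

At step $r\ge1$, replace $z$ by its orthogonal projection onto the line through the origin at angle $1/r$ counterclockwise from it. Both utilities rise along the step, and both agents want exactly that quantity of the bundle. Yet $|z|$ tends to $\prod_r\cos(1/r)>0$, while the total angle $\sum_r1/r$ is infinite. The holdings circle forever.
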